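# Overlapping Fractals Are as Hard as NP for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dym, Sober and Daubechies showed that ReLU networks with $O(k)$ parameters express the $k$-th iterate of an affine iterated function system (IFS), provided its pieces do not overlap. We determine what happens without this hypothesis. Let $L=\sum_i10^{-i!}$, and let $\Lambda$ be the Cantor set generated by $x/10$, $(x+1)/10$ and $(x+L)/10$. We prove that 3SAT with $n$ clauses reduces to drawing $\Lambda$ to $n^{1+o(1)}$ decimal places. It follows that all affine attractors are drawn by networks of polynomial size if and only if this one is, and if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under the non-uniform exponential time hypothesis, drawing $\Lambda$ to $k$ places requires size $2^{k^{1-o(1)}}$ for infinitely many $k$, while size $2^{o(k)}$ suffices unconditionally. If the network is not required to accept the whole attractor, the obstacle disappears: every affine attractor is approximated in the Hausdorff metric with $O(k)$ parameters.

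---

Every continuous piecewise linear (CPwL) function is a ReLU network [1], even one with two hidden layers [7]. The main question about expressiveness is therefore one of cost: which objects with exponentially many linear pieces have small networks?

Self-similarity is a standard answer. Dym, Sober and Daubechies [10] and Malach and Shalev-Shwartz [15] express the $k$-th iterate of a separated IFS at constant width and depth $O(k)$. The same bounds hold for refinable functions [8], including multivariate ones [11]. There the pieces may overlap, but their translations lie in a lattice, so boundedly many of them meet any point. A general IFS is lifted in [10] to a separated one in one more dimension, and its indicator is recovered by maximizing over the new coordinate. This leaves open whether self-similarity alone makes a set cheap to express.

We show that it does not, unless all of NP has small circuits. The failure occurs for three similarities of the line with a common ratio. Three is the least possible number, since two similarities of the line either are separated or generate an interval. Counting linear regions cannot detect this failure: the $k$-th iterate has at most $3^k$ intervals, so that method gives at best a lower bound of order $k$.

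Earlier hardness results for fractals are of a different kind. Dube [9] proved undecidability of questions in which the IFS is the input. Binder, Braverman and Yampolsky [6] constructed Julia sets of arbitrarily high time complexity, but lower bounds for uniform algorithms do not apply to networks chosen separately at each resolution. Our set is fixed and explicit. It belongs to the base-ten version of the family with digits $\{0,1,t\}$ studied by Kenyon [14] and Hochman [12].

## 1 Problem setup and main results

### 1.1 Neural network notation

A *network* is a composition of affine maps and coordinatewise ReLUs, of any width and depth. Its *parameters* are its nonzero weights and biases, which may be real numbers. Its *size* is the least integer $s$ such that it has at most $s$ parameters, each of absolute value at most $2^s$. Distances are measured in the maximum norm.

**Definition 1.** A network $\varphi:\mathbb R^d\to\mathbb R$ *draws* a compact set $K$ at resolution $\varepsilon$ if
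$$\varphi(x)\ge1\ \text{ for }x\in K,\qquad \varphi(x)\le0\ \text{ whenever }\operatorname{dist}(x,K)\ge\varepsilon .$$
We write $s_K(k)$ for the least size of a network drawing $K$ at resolution $10^{-k}$.

The inclusion $\mathsf{NP}\subseteq\mathsf{P/poly}$ means that every NP language has Boolean circuits of polynomial size. We use the *non-uniform exponential time hypothesis* in its clause form (see [13]): for some $c>0$ and infinitely many $n$, 3SAT with $n$ clauses has no circuit of size $2^{cn}$.

### 1.2 Iterated function systems

An *affine IFS* is a finite family $f_1,\dots,f_J$ of affine contractions of Euclidean space $\mathbb R^d$. Its *attractor* is the unique nonempty compact set with $K=\bigcup_jf_jK$. For a word $w$, let $f_w=f_{w_1}\circ\dots\circ f_{w_{|w|}}$. The iterates of a set $C_0$ are $C_k=\bigcup_{|w|=k}f_wC_0$.

#### 1.2.1 Examples

**Separated systems.** Suppose the $f_j$ are invertible, $C_0$ is a finite union of polytopes, and the sets $f_jC_0\subseteq C_0$ are disjoint. Then [10] constructs a network $T$ with $T\circ f_j=\mathrm{id}$ on $C_0$. The function
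$$\varphi(x)=1-M\sum_{i=0}^{\ell}\operatorname{dist}(T^ix,C_1)$$
equals $1$ on $K$. Where it is positive, each $T^ix$ with $i<\ell$ lies within $O(1/M)$ of some $f_j(T^{i+1}x)$. Hence $\operatorname{dist}(x,K)=O(1/M+\lambda^\ell)$ there, with $\lambda$ the largest contraction ratio. So $s_K(k)=O(k)$.

**The Liouville Cantor set.** Let $L=\sum_{i\ge1}10^{-i!}=0.110001\ldots$ and
$$\Lambda=\Big\{\sum_{j\ge1}d_j10^{-j}:\ d_j\in\{0,1,L\}\Big\}.$$
This is the attractor of $x/10$, $(x+1)/10$ and $(x+L)/10$. It is also the image under $(u,v)\mapsto u+Lv$ of a Sierpinski triangle with ratio $1/10$. That triangle is separated, so it is drawn at size $O(k)$.

### 1.3 Main results

**Theorem 1.** *There is a polynomial-time algorithm that maps a 3-CNF formula with $n$ clauses to two numbers $A,B$ with at most*
$$k=k(n)=n^{1+O(1/\log\log n)}$$
*decimal places, such that the point $x=BL-A\in[0,1]$ satisfies:*

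1. *if the formula is satisfiable, then $x\in\Lambda$;*
2. *otherwise $\operatorname{dist}(x,\Lambda)>10^{-k}$.*

*Consequently, the non-uniform exponential time hypothesis implies that $s_\Lambda(k)\ge 2^{k^{1-O(1/\log\log k)}}$ for infinitely many $k$.*

The reduction also applies to the exact CPwL indicators of [10], with no bound on the weights. Take $C_0=[0,1/9]$, and suppose a network with $p$ parameters is nonnegative exactly on $C_k$. A network of polynomial size computes $BL-A$ from the bits of the formula. The sign of the composition then decides 3SAT with $(p+n)^{O(1)}$ parameters.

The next theorem says that no affine attractor is substantially harder than $\Lambda$. It also shows that an irrational constant is unnecessary in higher dimension. Let $\Omega\subset\mathbb R^3$ be the attractor of the six invertible rational maps given in Appendix B.

**Theorem 2.** *For the attractor $K$ of any affine IFS there is a constant $c$ such that*
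$$s_K(k)\le\big(k+s_\Lambda(k^c)\big)^c\qquad(k\ge2).$$
*Moreover, the following are equivalent:*

1. *$s_K(k)=k^{O(1)}$ for the attractor $K$ of every affine IFS;*
2. *$s_\Lambda(k)=k^{O(1)}$;*
3. *$s_\Omega(k)=k^{O(1)}$;*
4. *$\mathsf{NP}\subseteq\mathsf{P/poly}$.*

Our size lower bounds are conditional. Theorem 2 explains why: an unconditional superpolynomial bound for any affine attractor would prove $\mathsf P\ne\mathsf{NP}$.

The bound in Theorem 1 cannot be raised to $2^{ck}$. An IFS $f_j(x)=\lambda x+t_j$ has *exponential separation* if, for some $c>0$ and infinitely many $n$, any two distinct words $w,w'$ of length $n$ satisfy $|f_w(0)-f_{w'}(0)|\ge c^n$.

**Theorem 3.** *If $0<\lambda\le1/J$ and the IFS $\{\lambda x+t_j\}_{j=1}^J$ has exponential separation, then its attractor satisfies $s_K(k)\le2^{o(k)}$. In particular, $s_\Lambda(k)\le 2^{o(k)}$.*

Finally, the hardness comes from the requirement that every point of the attractor be accepted.

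**Theorem 4.** *For the attractor $K$ of any affine IFS there are networks $\varphi_k$ of constant width and size $O(k)$ such that $\{\varphi_k\ge0\}$ is within Hausdorff distance $10^{-k}$ of $K$.*

Section 2 collects three tools, and Section 3 proves Theorem 1. Theorems 2–4 are proved in Appendix A.

## 2 Theoretical preliminaries

### 2.1 Networks and circuits

Simulations between networks and circuits are standard; see [18]. We need the following two forms.

**Lemma 1.** *Suppose a network of size $s$ draws $K$ at resolution $\varepsilon$. Then a circuit of size $s^{O(1)}$, given $x\in[0,1]^d$ to $s^{O(1)}$ bits, distinguishes $x\in K$ from $\operatorname{dist}(x,K)\ge\varepsilon$.*

*Proof.* There are at most $s$ relevant layers, and each enlarges values and errors by a factor $2^{O(s)}$. Fixed-point arithmetic with $O(s^2)$ bits therefore evaluates the network to within $1/3$. Build the rounded parameters into the circuit and compare the result with $1/2$. ∎

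**Lemma 2.** *Fix $d$, and let $K\subseteq[0,1/2]^d$ and $r\ge1$. Suppose a circuit of size $S$ reads a point of the grid $2^{-r}\mathbb Z^d\cap[0,1)^d$. Suppose it accepts all grid points within $2^{-r}$ of $K$, and only points within $c2^{-r}$ of $K$. Then a network of size $(S+r)^{O(1)}$ draws $K$ at resolution $(c+4)2^{-r}$.*

*Proof.* Replace AND, OR and NOT by $\min$, $\max$ and $1-u$. This gives a 1-Lipschitz network $C:[0,1]^{dr}\to[0,1]$.

Let $\delta=2^{-r-2}$ and $h(u)=\mathrm{ReLU}(u/\delta)-\mathrm{ReLU}(u/\delta-1)$. For each coordinate $y_0$ of an input $y$, compute
$$\beta_i=h(y_{i-1}-\tfrac12),\qquad y_i=2y_{i-1}-\beta_i\qquad(1\le i\le r).$$
Then $y_0=\sum_i\beta_i2^{-i}+2^{-r}y_r$. Let $E$ be the sum, over all coordinates, of $\operatorname{dist}(y_r,[0,1])+\sum_i\min(\beta_i,1-\beta_i)$. Set
$$\psi(y)=2C(\beta)-1-2^rE,\qquad \varphi(x)=\max_{\sigma\in\{0,2\delta\}^d}\psi(x+\sigma).$$

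If $x\in K$, some $x+\sigma$ has every coordinate at distance at least $\delta$ from $2^{-r}\mathbb Z$. The $\beta_i$ are then its binary digits, and $E=0$. These digits describe a grid point within $2^{-r}$ of $x$, so $\varphi(x)=1$.

Conversely, if $\psi(x+\sigma)>0$, then $E<2^{-r}$ and $C(\beta)>1/2$. Rounding $\beta$ gives an accepted grid point within $3\cdot2^{-r}$ of $x+\sigma$. Hence $\operatorname{dist}(x,K)<(c+4)2^{-r}$. ∎

### 2.2 Routing

The next lemma is the classical rearrangement argument for switching networks [5], in the product form of [3].

**Lemma 3.** *Every permutation of a finite product $A_1\times\dots\times A_D$ is a composition of $2D-1$ permutations that each change only one coordinate, in the order $1,2,\dots,D,\dots,2,1$. They can be found in time polynomial in the cardinality of the product.*

*Proof.* The case $D=1$ is trivial. Otherwise write the product as $A_1\times A'$. Form a bipartite multigraph on two copies of $A'$, with an edge from $b$ to $b'$ for each move $(a,b)\mapsto(a',b')$. This graph is $|A_1|$-regular, so repeated perfect matchings colour its edges properly by $A_1$. Route a move of colour $c$ as
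$$(a,b)\to(c,b)\to(c,b')\to(a',b').$$
For each $c$, the middle step is a permutation of $A'$. Apply induction to all of these simultaneously. ∎

## 3 Proof of Theorem 1

The proof has four steps.

1. A digit $L$ at position $j$ adds one to each decimal place $j+i!$. For suitable $x$, membership in $\Lambda$ thus becomes a system of Boolean constraints (Section 3.1).
2. In the factorial number system, the positions that interact are neighbours in a lattice of high dimension (Section 3.2).
3. Any formula can be laid out in this lattice in almost linear volume (Section 3.3).
4. The digits of $x$ can be chosen so that the constraints express the formula (Section 3.4).

### 3.1 Construction of the point $x$

Let $X$ be a finite set of positive multiples of $120$, called *sites*. For $p\ge1$ put
$$X_p=\{j\in X:\ p-j\in\{1!,2!,3!,\dots\}\}.$$
Call $p$ a *pin* if $X_p\neq\emptyset$, and a *shared pin* if $|X_p|\ge2$. Pins are congruent to $0,1,2,6$ or $24$ modulo $120$. A pin with nonzero residue determines its site, so shared pins involve only factorials $g!$ with $g\ge5$.

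Assume that no site is a pin, that $|X_p|\le3$ for all $p$, and that there is a shared pin. There are finitely many shared pins, since the gaps between factorials tend to infinity. Let $P$ be the largest.

Give every shared pin a *label* $x_p\in\{1,2\}$. Put $x_p=1$ at the other pins and $x_p=0$ elsewhere. Define
$$x=\sum_px_p10^{-p}=L\sum_{j\in X}10^{-j}-\sum_{p\text{ shared}}(|X_p|-x_p)10^{-p}.\tag{1}$$
A *solution* is a set $V\subseteq X$ such that
$$x_p-|V\cap X_p|\in\{0,1\}\quad\text{for all }p.\tag{2}$$
This condition is automatic except at shared pins.

**Lemma 4.** *If there is a solution, then $x\in\Lambda$. If $\operatorname{dist}(x,\Lambda)\le10^{-P-4}$, then there is a solution.*

*Proof.* Given a solution $V$, put $d_p=L$ for $p\in V$ and $d_p=x_p-|V\cap X_p|$ otherwise. Since no site is a pin, $\sum_pd_p10^{-p}=x$.

For the second statement, note that $L<1/9$ gives
$$\Lambda\subseteq[0,\,0.023]\cup[0.1,\,1/9].\tag{3}$$
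Suppose that $|x-\sum_jd_j10^{-j}|\le10^{-P-4}$ with $d_j\in\{0,1,L\}$, and let $V=\{j\le P:d_j=L\}$. We prove by induction on $p\le P$ that

- (a) $x_p-|V\cap X_p|$ equals $1$ if $d_p=1$, and equals $0$ otherwise;
- (b) if $d_p=L$, then $p\in X$.

Together these say that $V$ is a solution.

Assume (a) and (b) below $p$. Put $r_q=x_q-|V\cap X_q\cap[1,p)|$. Then $|r_q|\le2$, and $r_q=0$ unless $q$ is a pin. For $q\le p$ we have $r_q=x_q-|V\cap X_q|$. The induction hypothesis gives
$$x-\sum_{j<p}d_j10^{-j}=\sum_{q\ge p}r_q10^{-q}.$$
Multiplying by $10^p$, we obtain a point $y\in\Lambda$ with
$$|r_p+\theta-d_p-y|\le10^{-4},\qquad \theta=\sum_{i\ge1}r_{p+i}10^{-i}.$$
Here $|\theta|\le2/9$ and $0\le y,L\le1/9$. So the integer $r_p$ is $1$ if $d_p=1$, and is $0$ otherwise. This proves (a).

Now suppose that $d_p=L$ and $p\notin X$. Then $\theta-L$ is within $10^{-4}$ of $\Lambda$.

The positions $p+1$ and $p+2$ cannot both be pins. Their residues would be $(1,2)$, making $p$ a site, or $(0,1)$, making $p+1$ both a site and a pin. If $r_{p+1}=0$, then $\theta\le0.023$. If $r_{p+2}=0$, then $|\theta-r_{p+1}/10|\le0.0023$. In either case,
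$$\theta-L\le-0.007\qquad\text{or}\qquad \theta-L\in[0.087,\,0.093].$$
This contradicts (3) and proves (b). ∎

### 3.2 Construction of the lattice

Let $m\ge25$. Let $\mathcal B$ be the set of integer points $(\tau,a)$, where $a=(a_5,\dots,a_m)$, such that
$$0\le\tau\le12m,\qquad 0\le a_i<i.$$
We call $\tau$ the *time*. Two points $(\tau,a)$ and $(\tau',a')$ are *adjacent* if either

- $a=a'$ and $|\tau-\tau'|=1$, or
- $\tau=\tau'$ and $a-a'$ has the form $\pm e_i$ or $e_i-e_{i'}$ with $i\ne i'$.

Assign to each point the position
$$\pi(\tau,a)=\sum_{i=5}^ma_i\,i!+\tau\,(m+1)!-\tau\,(m+3)!+\Big(m^2-\sum_ia_i\Big)(m+5)!.\tag{4}$$
This is a positive multiple of $120$ and is at most $(m^2+1)(m+5)!$.

**Lemma 5.** *The map $\pi$ is injective, and the sites $\pi(\mathcal B)$ have the following properties.*

1. *No site is a pin.*
2. *Two sites share a pin if and only if they come from adjacent points. The pin is then unique, and is at most $(m^2+2)(m+5)!$.*
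3. *Three points of the form $(\tau,q-e_i)$, $i=5,6,7$, have a common pin.*

*Proof.* Let $H=\{5,\dots,m,m+1,m+3,m+5\}$. Let $c(u)\in\mathbb Z^H$ be the vector of coefficients of $\pi(u)$ in (4). Its entries sum to $m^2$.

Call $c\in\mathbb Z^H$ *small* if $|c_h|<h'!/h!$ whenever $h<h'$ are consecutive in $H$. A small vector with $\sum_hc_hh!=0$ is zero. Indeed, its first nonzero entry cannot be the last one, and reducing modulo the next factorial in $H$ then gives a contradiction.

For $g\ge5$, write $g!=\mu_g\,h_g!$, where $h_g$ is the largest element of $H$ not exceeding $g$. If $g\in H$, then $\mu_g=1$. The other values of $\mu_g$ are $m+2$, $m+4$, and $g!/(m+5)!$ for $g\ge m+6$. These are all different.

For $u,u'\in\mathcal B$ and $g,g'\ge5$, consider
$$c(u)-c(u')+\mu_ge_{h_g}-\mu_{g'}e_{h_{g'}}.\tag{5}$$
Its entry at $h\le m$ has absolute value at most $h$. Its entries at $m+1$ and $m+3$ have absolute value at most $13m+4<(m+2)(m+3)$. So (5) is small, and it stays small if either or both of the last two terms are omitted.

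Omitting both terms proves injectivity. If $\pi(u)+g!=\pi(u')$, then $g\ge5$, and omitting the last term gives $c(u')=c(u)+\mu_ge_{h_g}$. The coordinate sums disagree, which proves item 1.

Suppose $\pi(u)+g!=\pi(u')+g'!$ with $u\ne u'$. Then $g\ne g'$, both are at least $5$, and (5) vanishes. Summing its entries gives $\mu_g=\mu_{g'}$. Hence $g,g'\in H$ and
$$c(u')-c(u)=e_g-e_{g'}.$$
By (4), a relation of this form holds exactly for adjacent points. It determines $g\le m+5$, and hence the pin. This proves item 2.

In item 3, the number $\pi(\tau,q-e_i)+i!$ does not depend on $i$. ∎

### 3.3 Construction of the layout

We first apply standard normalizations to the formula.

- Give each occurrence its own copy of its variable, and tie the copies together by a cycle of implications. Each variable now lies in at most three clauses.
- Replace each literal $\ell$ by a new variable $y_\ell$, and add the clause $\neg y_z\vee\neg y_{\neg z}$ for each variable $z$.
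- Repeat literals so that every clause has exactly three occurrences.

Satisfiability is unchanged. There are at most $7n$ clauses and $6n$ variables, and each variable occurs at most $12$ times. Every clause is entirely positive or entirely negative.

Let $m\ge25$ be the least integer with $(m-1)!\ge11mn2^m$. Let $\Gamma$ be the set of vectors $a$ with $a_m=0$ and all $a_i\in[0,i)$ even. Then
$$|\Gamma|=\prod_{i=5}^{m-1}\lceil i/2\rceil\ge\frac{(m-1)!}{2^m}\ge11mn.$$
Regard each occurrence as a token that must travel from its variable to its clause.

**Starting points.** Assign to each variable its own line of $\Gamma$ in direction $e_{m-1}$. There are at least $11n$ such lines, each with at least $12$ points. Place the variable's tokens at consecutive points of $\Gamma$ on that line, with the negative occurrences first.

**End points.** Assign to each clause its own $q\in\Gamma$ with $q_5=q_6=q_7=2$. There are $|\Gamma|/36\ge7n$ such points. The clause's three tokens end at $q-2e_i$, for $i=5,6,7$.

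**Motion.** Extend the map from starting points to end points to a permutation of $\Gamma$, and apply Lemma 3 with $D=m-5$. Carry out a permutation that changes coordinate $i$ in three *phases*:

1. each token raises $a_m$ from $0$ to its current value of $a_i$;
2. each token moves $a_i$ to its new value;
3. each token lowers $a_m$ to $0$.

In every phase, the tokens move along distinct parallel lines, between points whose coordinates are all even. There are $F=3(2D-1)$ phases.

Set $T=2F+3$, so that $T\le12m$. Define $Y\subseteq\mathcal B$ as follows.

- At time $0$, include for each variable the lattice segment spanning its starting points. This is its *row*.
- At time $2f$, for $1\le f\le F$, include the lattice segment travelled by each token in phase $f$.
- At all other times strictly between $0$ and $T$, include only the current positions of the tokens. These are *rest times*.
- At time $T$, include $q-2e_i$ and $q-e_i$ for each clause and each $i=5,6,7$. The points $q-e_i$ are the clause's *terminals*.

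Each token traces a path from its row to its terminal, which we call its *wire*. A wire makes $T$ steps in time, an even number of steps within phases, and one last step. Since $T$ is odd, every wire has even length.

**Lemma 6.** *The wires are disjoint. The only adjacencies in $Y$ are the edges of the rows and wires, and a triangle on the terminals of each clause.*

*Proof.* At a time before $T$, two different segments or resting tokens differ in a coordinate that is constant and even on both. They are therefore disjoint and not adjacent.

At time $T$, points of different clauses differ by at least $2$ in some coordinate beyond $a_7$. Within one clause, the terminals are pairwise adjacent, and $q-2e_i$ is adjacent only to $q-e_i$.

Of any two consecutive times, at least one is a rest time. If a token rests at $a$, then at a neighbouring time $a$ belongs to that token's wire. So the only edges between different times are wire edges. ∎

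### 3.4 Construction of the labels

Take $X=\pi(Y)$. By Lemmas 5 and 6, no site is a pin, and the shared pins are exactly the following:

- one with $|X_p|=2$ for each edge of a row or wire;
- one with $|X_p|=3$ for each clause.

Describe $V\subseteq X$ by its indicator $v:Y\to\{0,1\}$. By (2), label $1$ on an edge says that at most one endpoint has value $1$. Label $2$ says that at least one does.

On a path $u,w,u'$, label the edge $uw$ by $1$ and the edge $wu'$ by $2$. This forces $v(u)\le v(u')$. Conversely, when that inequality holds, $v(w)=1-v(u)$ satisfies both constraints. Call such a labelled path an *arrow* from $u$ to $u'$.

Cut the rows and wires into arrows, oriented as follows:

- a positive wire points from its terminal to its row;
- a row points from its last token to its first;
- a negative wire points from its row to its terminal.

Label each clause pin by $2$. This says that its three terminals do not all have the same value.

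Suppose there is a solution. Declare a variable true if one of its positive terminals has value $1$. Every positive clause has a terminal of value $1$, so it is satisfied. The arrows force all negative terminals of a true variable to have value $1$. Every negative clause has a terminal of value $0$, so it contains a false variable and is satisfied too.

Conversely, suppose the formula has a satisfying assignment. Give each arrow endpoint other than a terminal the value of its variable. In a positive clause, give one true occurrence's terminal the value $1$ and the other two the value $0$. In a negative clause, give the terminal of one false variable the value $0$ and the other two the value $1$. All arrow inequalities and clause constraints hold, so this extends to a solution.

Now put $k=(m^2+3)(m+5)!$. Then $P+4\le k$, and all sites are at most $k$. Equation (1) supplies $A$ and $B$, and Lemma 4 gives assertions 1 and 2 of the theorem. The minimality of $m$ gives
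$$m=O(\log n/\log\log n),\qquad n\le k\le n\,2^{O(m)}.$$
Every step takes polynomial time.

Finally, $x$ can be computed to $r$ bits in time polynomial in $n+r$. By Lemma 1, 3SAT with $n$ clauses has circuits of size $(n+s_\Lambda(k))^{O(1)}$. The non-uniform exponential time hypothesis therefore gives $s_\Lambda(k)\ge2^{c'n}$ for some $c'>0$ and infinitely many $n$. Since $n\ge k^{1-O(1/\log\log k)}$, this completes the proof. ∎

## 4 Future work

The set $\Lambda$ is self-similar but has an irrational translation, while $\Omega$ has rational maps but is only self-affine. We do not know whether a self-similar subset of the line with rational maps can be NP-hard to draw. We also do not know whether the bound in Theorem 3 becomes polynomial for almost every choice of translations. Such a result would show that overlaps are harmless for typical systems of that kind.

## Appendix A Additional proofs

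For upper bounds we may assume $K\subseteq[0,1/2]^d$, since rescaling changes $k$ by an additive constant.

**Proof of Theorem 2.** Given $r$, choose $\ell=O(r)$ and round the maps to maps $\tilde f_j$ with $O(r)$-bit coefficients. By contractivity, we can do this so that $\{\tilde f_w(0):|w|=\ell\}$ is within Hausdorff distance $2^{-r}$ of $K$.

Consider the question: is there a word $w$ of length $\ell$ with $\|z-\tilde f_w(0)\|\le2\cdot2^{-r}$? With $z$ and the rounded maps as input, and $r,\ell$ in unary, this question is in NP. A circuit answering it satisfies the hypothesis of Lemma 2 with $c=3$. Taking $r=O(k)$ proves that 4 implies 1.

By the Cook–Levin theorem [2], Theorem 1 and Lemma 1, every NP language has circuits of size $(N+s_\Lambda(N^{O(1)}))^{O(1)}$ on inputs of length $N$. So 2 implies 4. Applying this bound to the question above, and then Lemma 2, gives the displayed inequality.

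Likewise, 3 implies 4 by Lemma 7 below and Lemma 1. Clearly 1 implies 2 and 3. ∎

**Proof of Theorem 3.** Let $\nu$ be the probability measure with $\nu=\frac1J\sum_j(f_j)_*\nu$, and let $\alpha=\log J/\log(1/\lambda)\le1$. Shmerkin [16, Theorem 6.2 and Lemma 1.7] proves that under exponential separation, $\nu$ has $L^q$ dimension $\alpha$ for every $q>1$. Consequently, for every $\varepsilon>0$,
$$\nu(I)\le C_\varepsilon|I|^{\alpha-\varepsilon}\quad\text{for all intervals $I$ of length at most }10.\tag{6}$$

Given a grid point $z$, let $\ell$ be the largest integer with $\lambda^\ell\ge2^{-r}$. Explore the tree of words level by level. Keep a word $w$ of length $j\le\ell$ if its parent was kept and $|z-f_w(0)|$, computed to accuracy $2^{-r}$, is at most $3\lambda^j$. Accept if a word of length $\ell$ is kept.

If $\operatorname{dist}(z,K)\le2^{-r}$, then all prefixes of an address of a nearest point are kept. Every kept word of length $j$ has $f_wK\subseteq[z-5\lambda^j,z+5\lambda^j]$. So accepted points lie within $O(2^{-r})$ of $K$.

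Each kept word also contributes mass $J^{-j}=\lambda^{\alpha j}$ to this interval. By (6), there are $O_\varepsilon(2^{\varepsilon r})$ kept words per level. The search therefore has circuits of size $2^{o(r)}$, and Lemma 2 applies.

It remains to verify exponential separation for $\Lambda$. We use the argument given for base three in [12]. Distinct words of length $n$ give points differing by $10^{-n}(a+bL)$, where $(a,b)\ne(0,0)$ is an integer vector with $|a|,|b|\le10^n$. If separation failed, then for all large $n$ there would be such a vector with $|a_n+b_nL|\le10^{-2n}$. Then
$$|a_nb_{n+1}-a_{n+1}b_n|\le2\cdot10^{1-n}<1.$$
These vectors would therefore be nonzero integer multiples of one primitive vector $(a,b)$. This gives $|a_n+b_nL|\ge|a+bL|$, which is positive because $L$ is irrational. That is a contradiction. ∎

**Proof of Theorem 4.** The network reads an address from the low-order digits of its input and checks it.

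Choose disjoint closed intervals $I_1,\dots,I_J\subset[0,1]$ and affine bijections $g_j:I_j\to[0,1]$. Let $G$ be a CPwL map that equals $(u,z)\mapsto(g_ju,f_jz)$ on each of the disjoint boxes $I_j\times[0,1]^d$. By [1], $G$ is a fixed network.

Let $u_0$ be the $r$-fold tent map applied to $x_1$, as in [17]. It maps every dyadic subinterval of $[0,1]$ of length $2^{-r}$ onto $[0,1]$. Fix $z_0\in K$, put $(u_i,z_i)=G^i(u_0,z_0)$, and define
$$\varphi(x)=\min\Big\{2^{-r}-\|x-z_\ell\|,\ -\sum_{i<\ell}\operatorname{dist}\big(u_i,\textstyle\bigcup_jI_j\big)\Big\}.$$
This network has constant width and size $O(r+\ell)$.

If $\varphi(x)\ge0$, then every $z_i$ lies in $K$, so $\operatorname{dist}(x,K)\le2^{-r}$. Conversely, for each word $w$ of length $\ell$, some $u_0\in[0,1]$ makes the sum vanish and gives $z_\ell=f_w(z_0)$. This value of $u_0$ is attained at a point $x$ within $2^{-r}$ of $f_w(z_0)$, and there $\varphi(x)\ge0$.

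The points $f_w(z_0)$ are $O(\lambda^\ell)$-dense in $K$, where $\lambda$ is the largest contraction ratio. Take $r,\ell=O(k)$. ∎

## Appendix B A rational example

Encoding arithmetic in matrix products is a familiar source of hardness; see [4]. Let $\Omega\subset\mathbb R\times\mathbb R^2$ be the attractor of the six maps
$$(c,z)\mapsto\tfrac1{10}(c+\sigma,\ Mz+b)$$
with the following data.

| $\sigma$ | $M$ | $b$ |
|---|---|---|
| $0$ | $\operatorname{diag}(1,1)$ or $\operatorname{diag}(1,-1)$ | $0$ |
| $1$ | $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ | $0$ |
| $2$ | $\operatorname{diag}(1,2)$ | $0$ |
| $3$ | $\operatorname{diag}(1,1/2)$ | $0$ |
| $4$ | $\operatorname{diag}(1,1)$ | $(0,1)$ |

The NP-complete problem PARTITION asks whether given $r$-bit integers $w_1,\dots,w_n$ admit signs with $\sum_i\pm w_i=0$.

**Lemma 7.** *From an instance of PARTITION one can compute in polynomial time a rational point $x\in[0,1]^3$ and an integer $k=O(nr)$ with the following property. If suitable signs exist, then $x\in\Omega$. Otherwise $\operatorname{dist}(x,\Omega)>10^{-k}$.*

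*Proof.* The point with address $(\sigma_j,M_j,b_j)_{j\ge1}$ has coordinates
$$c=\sum_j\sigma_j10^{-j},\qquad z=\sum_j10^{-j}M_1\cdots M_{j-1}b_j.$$
Each partial product has the form $\left(\begin{smallmatrix}1&S\\0&a\end{smallmatrix}\right)$. Appending the digit $0,1,2$ or $3$ replaces $(S,a)$ by $\pm(S,a)$, $(S+1,a)$, $2(S,a)$ or $\frac12(S,a)$, respectively.

For each $w_i$, write the digit $0$ and then $r$ digits $3$. Next, for each bit of $w_i$ starting from the most significant, write $2$, followed by $1$ if the bit is set. This block sends $(S,a)$ to $(\pm S+w_i,\pm a)$, with one freely chosen sign.

After the last block write $0,4,0,0,\dots$. Let $\ell$ be the position of the $4$, and let $c^*$ be the number with all these digits. Put
$$x=(c^*,0,10^{-\ell}),\qquad k=2\ell+2.$$
Just before position $\ell$, the possible values of $S$ are exactly the sums $\sum_i\pm w_i$, and $a=\pm1$. If $S=0$ is possible, the last free sign makes $a=1$, so $x\in\Omega$.

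Conversely, take a point of $\Omega$ within $10^{-k}$ of $x$. A first disagreement with the digits of $c^*$ at position $j$ changes $c$ by at least $\frac59 10^{-j}$. So the first $k-1$ digits agree. Every $M$ has norm at most $2$, so the terms of $z$ with $j\ge k$ total at most $5^{-k}$. Hence
$$|S|\le10^\ell(10^{-k}+5^{-k})<1,$$
and the integer $S$ is zero. ∎
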